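# Worst-Case Noise Tolerance of Binary-Reduced Losses Requires Last-Layer Width K − 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Ma build robust $K$-class losses from univariate base functions in two ways, Target Separation and Binary Reduction. We determine when their robustness carries over to softmax networks with an arbitrary feature map and a last hidden layer of width $d$. True labels are assumed to be deterministic and to dominate the noise. An asymmetric target-separated loss is then noise-tolerant at every width. In contrast, for any $\eta>0$, a binary-reduced loss with a symmetric base function tolerates all instance-dependent noise of rate at most $\eta$ if and only if $d\ge K-1$.

Below this threshold, the failure can be almost total. For this loss, large $K$ and $2\le d\le c_\varepsilon K$, we construct balanced problems with noise rate $O_\varepsilon((d+\log^4K)/K)$ on which every near-minimizer of the noisy risk has error at least $1-\varepsilon$. A network of width one classifies the same problems perfectly. For fixed $d\ge2$, class-conditional noise of rate $O(1/K)$ suffices, and this order is optimal.

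## 1 Introduction

A robust loss is meant to let a network learn the true classes from corrupted labels without a model of the corruption. Hu and Ma [1] give two constructions of such losses. Target Separation applies a base function to each class probability. Binary Reduction applies it to the comparison between the observed class and each other class. They prove symmetry and asymmetry conditions for both, and combine the two in their losses BEF and BQF.

Their asymmetry analysis minimizes over the closed probability simplex, separately at each input. A network has less freedom. Its outputs lie in the open simplex, and all inputs share one affine output layer on $\mathbb R^d$. When there are many classes, $d$ is often smaller than $K$.

This restriction separates the two constructions. An asymmetric target-separated loss only needs the true class to come first. Under non-uniform noise, a binary-reduced loss also rewards ordering the *wrong* classes by how often they are observed. Moving the true class from first to second place changes just one comparison, so a narrow network can gain by spending its dimensions on the noise.

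Our contributions, for symmetric binary base functions, are as follows.

- **The exact width.** Binary Reduction tolerates all instance-dependent noise below any given positive rate exactly when $d\ge K-1$. The lower bound also holds for BEF and BQF whenever their binary-reduced term has positive weight.
- **Almost total failure at linear width.** For Binary Reduction alone, a fixed noise rate can force error $1-\varepsilon$ on balanced classes at widths proportional to $K$. After mean absolute error is added with any weight, the same error is forced by heavier noise under which clean labels still dominate.
- **The optimal noise rate at fixed width.** For Binary Reduction alone and fixed $d\ge2$, the least noise rate that forces error $1-\varepsilon$ is $\Theta(1/K)$. Class-conditional noise attains this order.

These are worst-case statements about the population risk. They do not conflict with the experiments in [1]: a standard ResNet-34 on CIFAR-100, for example, has $d=512\ge K-1$.

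We first review related work and fix the model. We then state and discuss the results. All proofs are in the Appendix.

## 2 Related Work

Symmetric losses tolerate uniform noise over any hypothesis class [2], and new ones continue to be developed [3]. The class-conditional guarantee in [2] assumes that the loss lies between $0$ and $C/(K-1)$, where $C$ is its sum over labels. Binary-reduced losses violate this assumption for $K\ge3$. Hu and Ma instead use the asymmetry condition of Zhou et al. [4]. In terms of logits, Binary Reduction has the pairwise form of Weston and Watkins [5].

Restricting the hypothesis class is known to change the behavior of a surrogate loss. Convex losses can fail under label noise for linear predictors [6, 7], and consistency can differ from consistency within a class [8]. Those examples use fixed features. Our losses are bounded, and the learner may choose any features.

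Closest to our setting is work on low-rank output layers. Such layers cannot express every ranking of the classes when $d<K-1$ [9, 10, 11], and particular weights can make a class impossible to predict [10, 12]. These facts do not imply that a risk minimizer misclassifies anything, since it could give up a comparison between two wrong classes instead. Our task is to make every such alternative more expensive than misclassification.

The proofs use several classical ideas: cyclic rankings as an obstruction to low dimension, as in the study of Euclidean preferences [13]; the cycle lemma [14]; the realization of sign patterns by polynomials [15]; and Pajor's lemma [16].

## 3 Preliminaries

### 3.1 Problem Definition

A *problem* consists of finitely many inputs $x$, each with positive probability, a true label $y=y(x)\in[K]$, and a distribution $w=w(x)$ of the observed label. We always assume that clean labels dominate: $w_y>w_j$ for all $j\ne y$.

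The *noise rate* is $\max_x(1-w_y)$, and the *gap* is $\min_x\min_{j\ne y}(w_y-w_j)$. An input is *clean* if $w_y=1$. A problem is *balanced* if each true class has probability $1/K$. Its noise is *class-conditional* if $w(x)$ depends only on $y(x)$.

A *network of width* $d\ge1$ consists of an arbitrary feature map $x\mapsto h(x)\in\mathbb R^d$ and affine functions $z_1,\dots,z_K$ on $\mathbb R^d$. It outputs $u=\operatorname{softmax}(z(h(x)))$ and predicts the class with the largest logit, breaking ties toward the smaller index. Its *error* is the probability that the prediction differs from $y(x)$.

### 3.2 Target-Separated and Binary-Reduced Losses

Let $f$ be continuous, nonincreasing and nonconstant on $[0,1]$, and let $a\ge0$. The target-separated loss of [1] is
$$f(u_t)-a\sum_{i\ne t}f(u_i).$$
We shift and rescale it so that, at a vertex $e_j$, it equals $0$ for $t=j$ and $1$ otherwise. The result is denoted by $\mathcal L_{TS}$. Mean absolute error (MAE), $1-u_t$, is an example.

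Let $g$ be continuous and nonincreasing, with $g(0)=1$ and $g(1)=0$. The binary-reduced loss is
$$\mathcal L_{BR}(u,t)=\frac1{K-1}\sum_{i\ne t}g\Big(\frac{u_t}{u_t+u_i}\Big)=\frac1{K-1}\sum_{i\ne t}\phi(z_t-z_i),$$
where $\phi(s)=g(1/(1+e^{-s}))$.

Unless stated otherwise, $g$ is *symmetric*: $g(q)+g(1-q)=1$. The asymmetry condition of [1, Theorem 4.5] forces this whenever two classes have the same positive weight. Conversely, a differentiable symmetric $g$ meets that condition for all weights.

We study
$$\mathcal L=\lambda\mathcal L_{TS}+\mu\mathcal L_{BR},\qquad \lambda,\mu\ge0,\quad\lambda+\mu>0.$$

**Definition 3.1 (Admissible Problem).** A problem is *admissible* if $\lambda=0$, or if at every input $e_y$ is the unique minimizer of $\sum_tw_t\mathcal L_{TS}(u,t)$ over the closed simplex.

Thus admissibility says that the target-separated term, if present, is asymmetric. For MAE, every problem is admissible.

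### 3.3 Noise Risk

The noisy risk is $\mathbb E_x\sum_tw_t\mathcal L(u,t)$. Its infimum over networks of width $d$ need not be attained. We say that a statement holds for *every near-minimizer* if, for some $\tau>0$, it holds for all width-$d$ networks whose risk is within $\tau$ of the infimum. Such a statement covers all exact minimizers and the tail of every minimizing sequence.

**Definition 3.2 (Noise Tolerance).** The loss is *noise-tolerant at width $d$* on a problem if every near-minimizer has zero error.

## 4 Methodology

### 4.1 Method Overview

An *inversion* at an input is a pair $(i,j)$ with $w_i>w_j$ and $z_i\le z_j$. Its *weight* is $w_i-w_j$. Define
$$I(x)=\frac1{K-1}\sum_{\text{inversions }(i,j)}(w_i-w_j).$$
The following lemma removes the base functions from the analysis.

**Lemma 4.1.** *Consider an admissible problem and $\Gamma>0$. Suppose some width-$d$ network has a unique largest logit, with index $\hat y$, at every input, and satisfies*
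$$\mathbb E\big[\lambda(w_y-w_{\hat y})+\mu I\big]\le\Gamma.$$
*Then every near-minimizer of width $d$ satisfies $\mu\,\mathbb EI\le3\Gamma$.*

We call the displayed expectation the *cost* of this *comparison network*. Each lower bound exhibits a comparison network of small cost and then shows that small $\mathbb EI$ forces classification errors.

In [1], a pair of classes with zero probabilities is assigned the least possible loss. Under that convention, comparisons between wrong classes cost nothing at $e_y$. At softmax outputs these comparisons remain, however close the output is to $e_y$.

### 4.2 The Width Threshold

We begin with the guarantees that do hold.

**Theorem 4.1.** *Consider an admissible problem and a width $d\ge1$.*

1. *If $\mu=0$ or $d\ge K-1$, the loss is noise-tolerant.*
2. *Let $\mu>0$, let the noise rate be at most $\eta>0$, and let the gap be at least $\gamma>0$. Then every near-minimizer has error at most $3\eta K/\gamma$. If $\mathcal L_{TS}$ is MAE, the error is at most*
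$$\frac{3\mu\eta}{\gamma(\lambda+\mu/K)}.$$

When $\mu>0$, the width in part 1 cannot be lowered, however small the noise rate is.

**Theorem 4.2.** *Let $\mu>0$, $1\le d\le K-2$ and $0<\eta\le1/4$. There is a problem with noise rate at most $\eta$, in which every class has positive probability, with the following property. If it is admissible, every near-minimizer of width $d$ avoids predicting class $d+2$ at all inputs.*

*The same holds for nonsymmetric $g\in C^1[0,1]$ with $g'<0$.*

**Corollary 4.1.** *Let $\mu>0$ and $\eta>0$. Suppose that $\lambda=0$, or that $f\in C^1[0,1]$ with $f'<0$. The loss is noise-tolerant at width $d$ on all admissible problems of noise rate at most $\eta$ if and only if $d\ge K-1$.*

The proof shows that, for such $f$, every problem with sufficiently small noise rate is admissible. The base functions of BEF and BQF have continuous negative derivatives. Theorem 4.2 therefore applies to both losses for every parameter choice with $\mu>0$.

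### 4.3 Almost Total Failure at Linear Width

Theorem 4.2 loses a rare class. The next theorem loses nearly all inputs of a balanced problem.

**Theorem 4.3.** *Let $\mu>0$, let $k\ge7$ be an integer, and let $0<\eta\le1/4$. Put $n=\lceil\log_2K\rceil$, and suppose that*
$$d\ge n,\qquad \eta K\ge54k^6(d+n^2).$$

1. *If $\lambda=0$, there is a balanced problem with noise rate at most $\eta$ on which every near-minimizer of width $d$ has error at least $1-6/k$.*
2. *For any $\lambda\ge0$, there is a balanced problem, with no restriction on its noise rate, on which the same error bound holds provided it is admissible. In particular, the bound holds when $\mathcal L_{TS}$ is MAE.*

For fixed $k$ and $\eta$, the width may be a constant fraction of $K$. By Theorem 4.1, this order is optimal. Part 2 uses a high noise rate and a small gap. For MAE with fixed $\lambda/\mu>0$, Theorem 4.1 rules out large error at vanishing noise rates.

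In the construction, the noise selects a cell of a hyperplane arrangement in $\mathbb R^d$. Each such cell contains inputs from $k$ classes. Separating two classes requires a further hyperplane, and any hyperplane crosses only a small fraction of the cells. The minimizer keeps the inputs in their cells and merges the classes.

### 4.4 Class-Conditional Noise

At smaller widths, the noise need not depend on the instance.

**Theorem 4.4.** *Let $\lambda=0$, $d\ge2$ and $0<\eta\le1/4$. Let $k\ge3$ be an integer with*
$$\eta K\ge\big(8k(d+1)\big)^4.$$
*There is a balanced problem with class-conditional noise of rate at most $\eta$ on which every near-minimizer of width $d$ has error at least $1-2/k$.*

To summarize the bounds, fix $\varepsilon\in(0,1)$ and $\lambda=0$. Let $\eta^*(K,d)$ be the infimum of the noise rates of balanced problems on which every near-minimizer of width $d$ has error at least $1-\varepsilon$.

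**Corollary 4.2.** *There is a constant $C_\varepsilon$ such that, for $d\ge2$,*
$$\frac{1-\varepsilon}{6K}\le\eta^*(K,d)\le C_\varepsilon\frac{d+\log_2^4K}{K}$$
*whenever the right side is at most $1/4$. For fixed $d\ge2$, we have $\eta^*(K,d)=\Theta(1/K)$, and this remains true if only class-conditional noise is allowed.*

## 5 Conclusion

Asymmetric Target Separation is noise-tolerant at width one. Symmetric Binary Reduction needs width exactly $K-1$ in the worst case, and no choice of symmetric base function changes this. Used alone at smaller widths, it can turn a vanishing noise rate into almost complete misclassification.

Our examples depend on $d$, and their constants are large. Two questions remain open. One is the exact order of $\eta^*(K,d)$ when $d$ grows with $K$. The other is whether class-conditional noise of small rate can cause almost total failure at linear width.

## Appendix

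### A. Proofs of Lemma 4.1 and Theorem 4.1

**Lemma 4.1.** Symmetry gives
$$w_i\phi(s)+w_j\phi(-s)=w_j+(w_i-w_j)\phi(s).$$
Hence, up to a constant independent of the network, the noisy risk is the expectation of
$$E=\lambda\Big[\sum_tw_t\mathcal L_{TS}(u,t)-(1-w_y)\Big]+\frac\mu{K-1}\sum_{w_i>w_j}(w_i-w_j)\phi(z_i-z_j).$$
The first term is nonnegative by admissibility. Since $\phi\ge0$, and $\phi(s)\ge1/2$ for $s\le0$, we have $E\ge\mu I/2$.

Multiply the logits of the comparison network by a factor tending to infinity. Then $u\to e_{\hat y}$, so the bracket tends to $w_y-w_{\hat y}$. Correctly ordered pairs contribute zero in the limit, and $\phi\le1$ on the others. Thus $\inf\mathbb EE\le\Gamma$, and every near-minimizer satisfies
$$\tfrac\mu2\,\mathbb EI\le\mathbb EE\le\tfrac32\Gamma.\tag{1}$$
∎

**Theorem 4.1.** The network with $h(x)=y(x)$ and $z_j(h)=2jh-j^2$ has width one and puts the true class strictly first. Its inversions involve only wrong classes, so $I\le1-w_y$. Its cost is at most $\mu\eta$, and is zero if $\mu=0$. If $d\ge K-1$, the logits $z=w(x)$ are available and also have cost zero.

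At a misclassified input, $I\ge\gamma/K$ and $u_y\le1/2$. The first inequality bounds $E$ away from zero when $\mu>0$. The second does so when $\lambda>0$, by compactness and admissibility. There are finitely many inputs, so taking $\Gamma$ small in (1) proves part 1.

For part 2, take $\Gamma=\mu\eta$ in (1). A misclassified input has $E\ge\mu\gamma/(2K)$. For MAE, the bracket equals $w_y-\sum_tw_tu_t\ge\gamma(1-u_y)$, so such an input has $E\ge\gamma(\lambda+\mu/K)/2$. Markov's inequality gives both bounds. ∎

### B. Proofs of Theorem 4.2 and Corollary 4.1

**The problem.** Put $n=d+2$ and $\delta=\eta/\binom n2$. For each $j<n$, fix an ordering $\pi^j$ of $[n]$ that begins with $n$ and ends with $j$.

Each nontrivial cyclic shift $\pi$ of each $\pi^j$ gives one input, with true label $\pi_1$ and weights
$$w_{\pi_1}=1-\eta,\qquad w_{\pi_i}=(n+1-i)\delta\quad(2\le i\le n).$$
Consecutive weights differ by at least $\delta$. These $(n-1)^2$ noisy inputs share probability $1-\rho$ equally. The remaining probability $\rho\in(0,1/2]$ is spread over one clean input for each class $n,\dots,K$.

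**The comparison network.** Use the $d$-dimensional affine space
$$z_1+\dots+z_{n-1}=0,\qquad z_n=-1,\qquad z_j=-3\quad(j>n).$$
For a noisy input we have $\pi_1\ne n$. Give $\pi_2,\dots,\pi_n$ decreasing logits in $(-2,0)$, with $z_n=-1$. The first equation then makes $z_{\pi_1}$ positive, so there are no inversions. Map the clean inputs to any one of these logit vectors. The cost is at most $\rho(\lambda+\mu)$.

**The lower bound.** An inversion at a noisy input gives $\mathbb EI\ge\delta/(2K^3)$. Choose $\rho$ with $3\rho(\lambda+\mu)<\mu\delta/(2K^3)$. By Lemma 4.1, every near-minimizer strictly realizes all the shifted orderings.

Fix such a network. Since $n=d+2$, there is a nonzero $c\in\mathbb R^n$ such that $\sum_ic_i=0$ and $\sum_ic_iz_i$ is a constant $\theta$ on $\mathbb R^d$. Negating $c$ if necessary, assume $\theta\le0$. For any ordering $\pi$, summation by parts gives
$$\theta=\sum_{i<n}(c_{\pi_1}+\dots+c_{\pi_i})(z_{\pi_i}-z_{\pi_{i+1}}).$$
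The partial sums of $c$ are not all zero. Hence an ordering whose partial sums are all nonnegative cannot be strictly realized.

Every ordering has a cyclic shift with nonnegative partial sums: start just after a smallest partial sum. For $\pi^j$, that shift must be $\pi^j$ itself, because all the others are realized. Its $(n-1)$-st partial sum is $-c_j$, so $c_j\le0$.

This holds for all $j<n$. Therefore $c_n=\sum_{j<n}|c_j|>0$, and
$$z_n\le\sum_{j<n}\frac{|c_j|}{c_n}z_j\le\max_{j<n}z_j$$
everywhere. Class $n$ is never predicted.

**Nonsymmetric $g$.** Put $r=\max|g'|/\min|g'|$. Then $1-\phi(-s)\le r\phi(s)$. Replace the weights along each ordering by a geometric sequence with ratio at most $1/(2r)$, small enough that the noise rate is at most $\eta$.

Equal weights are then zero and contribute nothing. For $w_i>w_j$,
$$w_i\phi(s)+w_j\phi(-s)-w_j\ge(w_i-rw_j)\phi(s)\ge\tfrac12w_i\phi(s),$$
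and the left side tends to zero as $s\to\infty$. Use the left side as the pair term in $E$.

The scaled comparison network still gives $\inf\mathbb EE\le\rho(\lambda+\mu)$. Since $\phi(0)>0$, an inversion at a noisy input still costs at least a positive amount independent of $\rho$. For small $\rho$, the rest of the proof is unchanged. ∎

**Corollary 4.1.** By Theorems 4.1 and 4.2, it suffices to show that all problems with small enough noise rate $\eta$ are admissible. Before normalization, the conditional target-separated risk is $\sum_i(w_i-a(1-w_i))f(u_i)$. For small $\eta$, its value at $u$ exceeds its value at $e_y$ by at least
$$\Big[\big(1-(1+a)\eta\big)\min|f'|-\eta\max|f'|\Big](1-u_y).$$
The bracket is positive when $\eta$ is small. ∎

### C. Proof of Theorem 4.3

**Step 1: Sign patterns.** List consecutive positive integers in the order
$$T_0,\ s_0,\ T_1,\ s_1,\ \dots,\ T_n,\ s_n.$$
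Here $T_0$ has $m_0=(2k^2+1)d$ points, each other $T_i$ has $m_1=2k^2n$ points, and each $s_i$ is a single point. Let $T=\bigcup_iT_i$ and $m=|T|$. Then $m\le3k^2(d+n^2)$, so
$$\eta K\ge18k^4m.\tag{2}$$

For $S\subseteq[n]$, put $e=d-|S|\ge0$. Let $\mathcal P_S$ consist of the monic polynomials of degree $d$ whose roots are chosen as follows:

- Choose $J\subseteq T_0$ with $|J|\le e$. Place a root at $j+\frac12$ for each $j\in J$, and $e-|J|$ roots at $\frac12$.
- For each $i\in S$, place one root at one of the $m_1+1$ half-integers between $s_{i-1}$ and $s_i$.

Writing $\Phi(e)=\sum_{j\le e}\binom{m_0}j$, we have $|\mathcal P_S|=\Phi(e)(m_1+1)^{|S|}$.

For $p\in\mathcal P_S$, the sign of $p(s_i)$ is $\sigma_{S,i}=(-1)^{|S\cap\{i+1,\dots,n\}|}$. These signs determine $S$. Within $\mathcal P_S$, the signs on $T$ locate all the roots, so distinct polynomials have distinct sign patterns on $T$.

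A family of sign patterns *shatters* a set $U$ if every pattern on $U$ is a restriction of one of its members. Pajor's lemma [16] states that a family $\mathcal F$ of sign patterns on a finite set shatters at least $|\mathcal F|$ subsets.

**Lemma C.1.** *Let $F_t$ $(t\in T)$ and $G$ be affine functions on $\mathbb R^d$, with $G$ nonconstant. At most a $1/k^2$ fraction of the polynomials $p\in\mathcal P_S$ admit a point $h$ with $G(h)=0$ and $p(t)F_t(h)>0$ for all $t\in T$.*

*Proof.* Let $\mathcal F$ be the family of sign patterns of these polynomials, and let $U$ be shattered by $\mathcal F$.

Making the signs alternate along $(U\cap T_i)\cup\{s_i\}$ requires $|U\cap T_i|$ roots between $\min T_i$ and $s_i$. So $U$ has at most $e$ points in $T_0$, at most one in each $T_i$ with $i\in S$, and none elsewhere. Exactly $|\mathcal P_S|$ sets obey these restrictions, and each has size at most $d$.

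Moreover, $|U|\ne d$. Otherwise, the image of $\{G=0\}$ under $(F_t)_{t\in U}$ lies in a hyperplane $\{v:\langle c,v\rangle=\theta\}$ of $\mathbb R^d$, with $c\ne0$ and $\theta\le0$. This hyperplane misses an open orthant on which every $c_tv_t$ is nonnegative, so $U$ is not shattered.

Among the sets obeying the restrictions, the fraction of size less than $d$ is at most
$$\frac{\Phi(e-1)}{\Phi(e)}+\frac{|S|}{m_1+1}\le\frac d{m_0-d+1}+\frac n{m_1+1}\le\frac1{k^2}.$$
The first inequality uses $\binom{m_0}{j-1}/\binom{m_0}j=j/(m_0-j+1)$. Pajor's lemma completes the proof. ∎

**Step 2: The problem.** Divide the classes into three kinds.

- The *main* classes form $\lfloor(k-2)K/k^2\rfloor$ groups of size $k$. Index the groups by distinct sets $S\subseteq[n]$.
- The *carrier* classes form blocks $C_t$ $(t\in T)$, each of size $b=\lfloor K/(km)\rfloor$.
- The remaining *baseline* classes form a set $R$.

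By (2), $b\ge K/(2km)$, $|R|\ge K/k$, and at least $(1-3/k)K$ classes are main.

Each carrier or baseline class has one clean input of probability $1/K$. A main class $y$ in group $S$ has inputs $(y,p)$ for $p\in\mathcal P_S$, each of probability $1/(K|\mathcal P_S|)$. With $\delta=\eta/(3K)$, the weights at $(y,p)$ outside the group are:

| Class | Weight |
|---|---|
| Main class of another group | $3\delta$ |
| Carrier in $C_t$ with $p(t)>0$ | $2\delta$ |
| Baseline class | $\delta$ |
| Carrier in $C_t$ with $p(t)<0$ | $0$ |

For part 1, give each other member of the group weight $3\delta$, give $y$ the remainder, and put $\gamma=1$. The noise rate is at most $3\delta K=\eta$.

For part 2, let $\gamma\in(0,1/4]$. Give each other member of the group weight $v$ and give $y$ weight $v+\gamma$, where $v$ makes the total equal to one. Then $v\ge1/(2k)>3\delta$.

In both cases clean labels dominate, and $w_y-w_j\le\gamma$ for every $j$ in the group.

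**Step 3: The comparison network.** Identify $\mathbb R^d$ with the monic polynomials $p$ of degree $d$. Evaluation at a point is then an affine function.

Give the carrier and baseline classes distinct real numbers $t_j$, with $|t_j-t|<1/2$ for $j\in C_t$. For polynomials in any $\mathcal P_S$, the values $p(t_j)$ and $p(t)$ then have the same sign. Define
$$z_j(p)=\begin{cases}
p(t_j),&j\text{ a carrier},\\
\alpha\,p(t_j),&j\in R,\\
M+\frac12p(0)+\alpha\sum_{i=0}^n\sigma_{S,i}\,p(s_i)-\alpha^2j,&j\text{ in group }S.
\end{cases}$$

Map the input $(y,p)$ to $p$. The sum over $i$ is uniquely largest for the group of $y$. Choose $0<\alpha\le1/(8n+8)$ small enough, and then $M$ large enough. At every such input, the group of $y$ then comes first, with distinct logits, and the other classes follow in the order of the table. All inversions are between $y$ and members of its group, so $I\le\gamma k/K$.

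For the clean input of class $j$, use the polynomial $t^d+\tau q(t)$, where
$$q(t)=\pm1-\beta(t-t_j)^2.$$
Take the plus sign for a carrier and the minus sign for a baseline class. Choose $\beta>0$ so that $\beta(t-t_j)^2\le1/4$ at all evaluation points. Now compare the coefficients of $\tau$ in the logits.

- If $j$ is a carrier, its coefficient is $1$. Other carriers have less, baseline classes have at most $\alpha$, and main classes have at most $3/4$.
- If $j\in R$, its coefficient is $-\alpha$. Other baseline classes have less, carriers have at most $-1$, and main classes have at most $-1/4$.

For large $\tau$, class $j$ is therefore strictly first. The cost of the network is at most $\gamma(\lambda+\mu k/K)$. By Lemma 4.1, every near-minimizer satisfies
$$\mathbb EI\le3\gamma\Big(\frac\lambda\mu+\frac kK\Big).\tag{3}$$

**Step 4: The lower bound.** Fix any network of width $d$. Choose representatives $r\in R$ and $j_t\in C_t$ independently and uniformly, and put $F_t=z_{j_t}-z_r$. Call an input $(y,p)$ *fitted* if
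$$p(t)F_t(h(y,p))>0\quad\text{for all }t\in T.$$

Each failed inequality is an inversion of weight $\delta$. Each carrier–baseline pair is selected with probability $1/(b|R|)$. Thus
$$\Pr[(y,p)\text{ is not fitted}]\le\frac{K\,I(y,p)}{\delta b|R|}\le\frac{6k^2m}\eta\,I(y,p).\tag{4}$$

Now fix the representatives and a group $S$. For $p\in\mathcal P_S$, let $N(p)$ count the classes $y$ in the group for which $(y,p)$ is both fitted and correctly classified.

Suppose $y<y'$ are both counted. The function $G=z_y-z_{y'}$ is nonnegative at $h(y,p)$ and negative at $h(y',p)$. It is therefore nonconstant and vanishes on the segment joining these points. All the inequalities $p(t)F_t>0$ hold along that segment.

By Lemma C.1, a given pair $y<y'$ is counted for at most a $1/k^2$ fraction of the polynomials. Since $N\le1+\binom N2$, the average of $N(p)$ is at most $1+\binom k2/k^2\le2$. So the fitted, correctly classified inputs have total probability at most $2/k$.

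Add the classes that are not main, and average over the representatives using (4). This gives
$$\text{accuracy}\le\frac3k+\frac2k+\frac{6k^2m}\eta\,\mathbb EI.$$
In part 1, (2) and (3) bound the last term by $18k^3m/(\eta K)\le1/k$. In part 2, (3) bounds it by $1/k$ once $\gamma$ is small enough. ∎

### D. Proofs of Theorem 4.4 and Corollary 4.2

**Step 1: The problem.** Put
$$n=d+1,\qquad b=\Big\lfloor\frac K{4kn}\Big\rfloor\ge\frac K{8kn},\qquad\delta=\frac\eta{2nK}.$$
Indices $i$ and $l$ are taken modulo $n$. Divide the classes into:

- one *hub* class $\star$;
- $2n$ blocks $C_i^+,C_i^-$ of *carriers*, each of size $b$;
- $n$ blocks $O_l$ of *outer* classes, each of size $b$;
- the remaining *inner* classes, of which there are at least $(1-1/k)K$.

Inner and outer classes are called *main*. Each class has one input of probability $1/K$, which we identify with the class. The inputs of the hub and the carriers are clean.

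At a main input $y$, give the hub weight $\eta/2$ and every other main class weight $n\delta$. The carrier weights depend on $y$:

- If $y$ is inner, classes in $C_i^+$ have weight $\delta$ and classes in $C_i^-$ have weight $0$.
- If $y\in O_l$, classes in both $C_i^+$ and $C_i^-$ have weight $((i-l)\bmod n)\,\delta$.

Give $y$ the remainder, which is at least $1-\eta$.

**Step 2: The comparison network.** Use the feature space $H=\{h\in\mathbb R^n:\sum_ih_i=0\}$, and let $\bar e_i$ be the projection of $e_i$ onto $H$. For $j\in C_i^\pm$, choose $v_j\in H$ close to $\bar e_i$ and of the same length. Since $d\ge2$, these vectors can all be distinct.

Give the main inputs distinct features. Those of inner inputs are near $0$. Those of inputs in $O_l$ are near the projection of the vector with coordinates $3((i-l)\bmod n)$. Define
$$z_j(h)=\begin{cases}
\langle v_j,h\rangle\pm1,&j\in C_i^\pm,\\
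M+\alpha\big(2\langle h(j),h\rangle-\|h(j)\|^2\big),&j\text{ main},\\
2M,&j=\star.
\end{cases}$$

Take $\alpha>0$ so small that every main logit has a shorter gradient than the carrier logits, and then take $M$ large. At a main input $y$, the hub is first and $y$ is second. The other main classes come next, followed by the carriers in an order consistent with their weights. The only inversion is $(y,\star)$.

Map the hub input to $0$, and map carrier input $j$ to a large multiple of $v_j$. Each of these inputs has its own class strictly first. The cost is at most $\mu/(K-1)$, so every near-minimizer satisfies
$$\mathbb EI\le\frac3{K-1}.\tag{5}$$

**Step 3: A geometric obstruction.** Fix a network of width $d$. Independently and uniformly, choose an inner class $y$, classes $o_l\in O_l$, and carriers $j_i^\pm\in C_i^\pm$. Consider three conditions.

- **(a)** At $h(y)$, every $j_i^+$ has a larger logit than every $j_{i'}^-$.
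- **(b)** At each $h(o_l)$ and for each $i\ne l$, both of $j_i^\pm$ have larger logits than both of $j_{i-1}^\pm$.
- **(c)** At each $h(o_l)$, we have $z_\star>z_y$.

We claim that together they force $y$ to be misclassified.

By (a), there are convex combinations $F_i$ of $z_{j_i^+}$ and $z_{j_i^-}$ that all take the same value at $h(y)$. Put
$$D_{li}=(F_i-F_{i-1})(h(o_l)).$$
Each row of $D$ sums to zero, and by (b) its off-diagonal entries are positive.

The $d+1$ vectors $h(o_l)-h(y)$ have a nontrivial linear dependence, with coefficients $\beta_l$. Each affine function $F_i-F_{i-1}$ vanishes at $h(y)$, so $\sum_l\beta_lD_{li}=0$ for every $i$.

Negating $\beta$ if necessary, assume that $P=\{l:\beta_l>0\}$ is nonempty. Suppose $P$ is not the whole index set. Then $\sum_{i\in P}D_{li}$ is negative for $l\in P$ and positive for $l\notin P$. This gives $\sum_l\beta_l\sum_{i\in P}D_{li}<0$, a contradiction.

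Hence every $\beta_l$ is positive, and $h(y)$ is a convex combination of the points $h(o_l)$. By (c), $z_\star>z_y$ at $h(y)$. This proves the claim.

**Step 4: Counting failures.** Any failure of (a), (b) or (c) is an inversion at a selected input.

For (a) and (b), a given input and pair of carriers are selected with probability at most $b^{-3}$, and the inversion has weight $\delta$. For (c), a given input and inner class are selected with probability at most $b^{-2}$, and the inversion has weight $\eta/2-n\delta\ge\eta/4\ge b\delta$.

In every case, the selection probability is at most the weight divided by $\delta b^3$. For a near-minimizer, the union bound and (5) give
$$\Pr[\text{some condition fails}]\le\frac{K(K-1)\,\mathbb EI}{\delta b^3}\le\frac{3K}{\delta b^3}\le\frac{3072\,k^3n^4}{\eta K}\le\frac1k.$$
At least a $1-1/k$ fraction of the inner classes are therefore misclassified. The error is at least $(1-1/k)^2\ge1-2/k$. ∎

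**Corollary 4.2.** A problem with noise rate at most $\eta\le1/4$ has gap at least $1/2$. Theorem 4.1 then bounds the error by $6\eta K$, which gives the lower bound.

For the upper bound, take $k=\lceil6/\varepsilon\rceil$. Apply Theorem 4.3 when $d\ge\lceil\log_2K\rceil$, and Theorem 4.4 otherwise. For fixed $d$ and large $K$, Theorem 4.4 gives class-conditional examples with noise rate $O(1/K)$. ∎
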